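# IMPLICIT LINKS: FITTING AN UNKNOWN SMOOTH LINK FROM AN ARBITRARY START

Claude

*Autonomous unpublished manuscript*

A generalized linear model with an unknown link is usually fitted by alternating between smoothing and scoring. For a nonmonotone link, the criterion being maximized can have a false local maximum. We remove this difficulty by writing the link implicitly, as a polynomial equation in the $p$ predictors whose coefficients are functions of the mean. On a bounded range of the index, a nonconstant infinitely differentiable link has such a form, of some finite degree $d$, if and only if it has no flat point. Degree 2 suffices for a link with a single, nondegenerate critical point.

For every design, and for errors with exponential tails, we prove that with high probability every stationary point of the resulting constrained quasi-likelihood has mean squared error $O\{(p^d/n)^{2s/(2s+1)}\}$ at the design points. Here $s\ge2$ is the smoothness of the coefficients. Damped Fisher scoring reaches this accuracy from any feasible start in $O(\log n)$ steps, using only one-dimensional smoothing. Upper bounds on $d$ and on the conditioning of the link are taken as known. If the predictors are bounded and have a density of bounded variation, the fit also determines the direction. For fixed $p$, three further steps then give an $n^{1/2}$-consistent estimator, which is efficient for exponential family responses.

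*Key words and phrases.* Fisher scoring, generalized linear model, link function, local maxima, preparation theorem, single index models.

## 1. Introduction

Suppose that a response $Y$ depends on a $p$-vector of predictors $X$ through

$$E(Y\mid X=x)=g(x^T\beta_0),\qquad \operatorname{Var}(Y\mid X=x)=\sigma^2V\{g(x^T\beta_0)\},\tag{1.1}$$

where $V$ is known, while the unit vector $\beta_0$ and the link $g$ are not. Weisberg and Welsh (1994) proposed to fit the canonical link and then alternate between a smoother for $g$ and a scoring step for $\beta_0$. They wanted a method which allows nonmonotone links, smooths in one dimension only, and does not need the elliptical symmetry under which Li and Duan (1989) justify fitting a wrong link. They also asserted that the fully iterated solution does not depend on the starting value.

Their corollaries establish the existence of a good root near $\beta_0$, and leave open how to reach it. The obstacle is real. We show in Section 3 that, in one of their own simulations, the canonical fit converges to a local maximum of the population criterion which is orthogonal to $\beta_0$. No nearby direction fits better with any link. Our purpose is to give a scoring method which meets their three requirements and for which the starting value provably does not matter, up to statistical error.

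An invertible link is traditionally written as $g^{-1}(t)-u=0$, where $t$ is the mean and $u$ is the index. This equation is linear in $u$. When $g$ is not invertible, several values of $u$ have the same mean, and we replace the equation by

$$P(t,u)=\sum_{j=0}^d c_j(t)u^j=0,\qquad \partial P/\partial t>0.\tag{1.2}$$

Then $P(t,x^T\beta_0)$ is a polynomial in $x$ with coefficients depending on $t$. We fit a general function of this kind, and recover the direction afterwards.

To describe the method, let $x_1,\dots,x_n$ be the design points and let $M=[a,b]$ be an interval of possible means. Let $\mathcal L$ be a $D$-dimensional linear space of functions $F(t,x)$ which are twice continuously differentiable in $t\in M$. Primes on $F$ denote derivatives in $t$. For a constant $\kappa\ge1$, let $\Theta$ be the convex set of $F\in\mathcal L$ such that, for all $i$ and all $t\in M$,

$$1\le F'(t,x_i)\le\kappa,\qquad |F''(t,x_i)|\le\kappa,\qquad F(a,x_i)\le0\le F(b,x_i).\tag{1.3}$$

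The fitted value $\mu_i=\mu_i(F)$ is the unique root of $F(\cdot,x_i)$, and the quasi-likelihood is $n^{-1}\sum_i\int_a^{\mu_i}(Y_i-t)V(t)^{-1}dt$. When $F$ moves toward $G\in\Theta$, the fitted values have derivatives

$$\dot\mu_i(F,G)=-G(\mu_i,x_i)/F'(\mu_i,x_i).$$

We call $F$ *stationary* if

$$\sum_{i=1}^n\frac{Y_i-\mu_i}{V(\mu_i)}\,\dot\mu_i(F,G)\le0\quad\text{for every }G\in\Theta.\tag{1.4}$$

Every local maximum is stationary. Fisher scoring with step length $\gamma$ replaces $F$ by $(1-\gamma)F+\gamma G$, where $G\in\Theta$ minimizes

$$n^{-1}\sum_{i=1}^n\{Y_i-\mu_i-\dot\mu_i(F,G)\}^2/V(\mu_i).\tag{1.5}$$

This is a constrained weighted least squares problem. Its only smoothing variable is the current fitted value.

The reason that the method works is a consequence of the mean value theorem:

$$\dot\mu_i(F,G)=w_i\{\mu_i(G)-\mu_i(F)\},\qquad \kappa^{-1}\le w_i\le\kappa.\tag{1.6}$$

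Along the segment from any fit to the truth, every fitted value moves toward its own true mean. No property of the design is involved.

Earlier methods give up at least one of these features. Härdle, Hall and Ichimura (1993) and Carroll, Fan, Gijbels and Wand (1997) provide local theory. Härdle and Stoker (1989) and Hristache, Juditsky and Spokoiny (2001) begin with $p$-dimensional smoothing. Algorithms with global guarantees for nonmonotone links restrict the predictors to be normal [Bietti, Bruna, Sanford and Song (2022); Damian, Pillaud-Vivien, Lee and Bruna (2024)], spherical or nearly normal [Bruna, Pillaud-Vivien and Zweig (2023); Joshi, Koubbi, Misiakiewicz and Srebro (2025)], or log-concave [Diakonikolas, Kane and Ma (2026)]. Bruna and Hsu (2025) give a survey. Ordinary polynomial regression allows any design, but its degree, and hence the power of $p$, grows with the required accuracy.

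The closest work concerns monotone links under general designs. The Isotron of Kalai and Sastry (2009) and Kakade, Kalai, Kanade and Shamir (2011) rests on a sign relation which corresponds to (1.6) with $d=1$. Two-sided slope bounds are exploited by Agarwal et al. (2014), Gollakota et al. (2023) and Hu, Tian and Yang (2024). Several other ingredients also have precedents. Pregibon (1980) linearized $g^{-1}$ in its parameters, and Globus-Harris et al. (2023) regress on the predictors within level sets of the current fit. Polynomial lifting is familiar from Candès, Strohmer and Voroninski (2013), and pointwise monotone paths from Dunham (1969). Bounds valid at all stationary points appear in Loh and Wainwright (2015) and, for a known link, in Mei, Bai and Montanari (2018). We know of no earlier bound of this kind for an unknown nonmonotone link and an arbitrary design.

Section 2 states the results. Section 3 describes the computation and the example, and Section 4 contains discussion. The longer proofs are in the Appendix.

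## 2. Results

We first determine which links can be written in the form (1.2). Let $g$ be defined on a neighborhood of a compact interval $I$, with $g(I)$ in the interior of $M$, and let $s\ge2$ be an integer. We call $P$ in (1.2) an *implicit link of degree $d$ and class $C^s$* if $c_j\in C^s(M)$, $\partial P/\partial t>0$ on $M\times I$, and $P\{g(u),u\}=0$ on $I$. A *flat point* is a point at which all derivatives of $g$ of positive order vanish.

**THEOREM 1.** *An implicit link of class $C^s$ exists in each of the following cases.*

(a) *If $g\in C^s$ and $g'$ has no zero in $I$, there is one of degree 1.*

(b) *If $g\in C^{2s+3}$, $g'$ has exactly one zero in $I$ and $g''\ne0$ there, there is one of degree 2.*

(c) *If $g\in C^{2s+3}$ and $g',g''$ have no common zero in $I$, or if $g\in C^\infty$ has no flat point in $I$, there is one of finite degree.*

*Conversely, a $C^\infty$ link which is nonconstant on $I$ and has a flat point there has no implicit link.*

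Part (c) covers every nonconstant analytic link, and part (b) requires neither symmetry nor convexity. The representation is exact, so $d$ does not grow with the sample size.

We use the following conditions.

(i) The points $x_i$ are fixed and arbitrary. The $Y_i$ are independent with means $m_i$, and $E\exp(|Y_i-m_i|/\tau)\le2$ for some $\tau$.

(ii) $V$ is positive and Lipschitz on $M$.

(iii) $m_i=g(x_i^T\beta_0)$ with every $x_i^T\beta_0\in I$, and $g$ has an implicit link $P$ of degree at most $d$ and class $C^s$.

Conditions (i) and (ii) allow normal, binomial, Poisson and gamma responses with means in a compact part of their range. Write $\|z\|^2=n^{-1}\sum_i|z_i|^2$. Our main result does not assume that the model is correct.

**THEOREM 2.** *Suppose that* (i) *and* (ii) *hold and that $\Theta$ is nonempty. There are positive constants $c,C,\gamma_0$, depending only on $\kappa,M,V$ and $\tau$, with the following property. For $y\ge0$, put*

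$$\epsilon^2=\min_{F\in\Theta}\|\mu(F)-m\|^2+\frac{D+y}{n}.$$

*With probability at least $1-e^{-y}$, both of the following hold.*

(a) *Every stationary $F$ satisfies $\|\mu(F)-m\|^2\le C\epsilon^2$.*

(b) *For every start $F_0\in\Theta$, every $0<\gamma\le\gamma_0$ and every $k$, the scoring iterates satisfy*

$$\|\mu(F_k)-m\|^2\le C(1-c\gamma)^k+C\epsilon^2.$$

The start may depend on the data, and the contraction rate does not depend on $p$ or on the conditioning of the design. By a *solution* $\widehat F$ we shall mean any stationary point, or any iterate $F_k$ with $\gamma\le\gamma_0$ and $k\ge(c\gamma)^{-1}\log n$.

For (1.1), let $\mathcal S_K$ be the splines of degree $s+1$ on $K$ equal subintervals of $M$, and take

$$\mathcal L=\Big\{\sum_{|\alpha|\le d}c_\alpha(t)x^\alpha:\ c_\alpha\in\mathcal S_K\Big\}.\tag{2.1}$$

There are $N=\binom{p+d}{d}$ monomials $x^\alpha$, so $D=(K+s+1)N$. In the remaining results, constants may also depend on $P,I,s$ and $d$.

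**COROLLARY 1.** *Suppose that* (i)–(iii) *hold. There are $\kappa_0$ and $K_0$, depending only on $P,I,M$ and $s$, such that if $\kappa\ge\kappa_0$ and $K=\max\{K_0,\lceil(n/N)^{1/(2s+1)}\rceil\}$, then with probability at least $1-e^{-y}$ every solution satisfies*

$$\|\mu(\widehat F)-m\|^2\le C\{(N/n)^{2s/(2s+1)}+y/n\}.$$

*In case* (a) *of Theorem 1, we may instead take $\mathcal L=\{h(t)-x^T\beta:h\in\mathcal S_K,\ \beta\in R^p\}$ and $K=\max\{K_0,\lceil n^{1/(2s+1)}\rceil\}$. The bound is then $C\{n^{-2s/(2s+1)}+(p+y)/n\}$.*

**PROOF.** Rescale $P$ so that $\partial P/\partial t\ge2$. Each $c_j$ has an approximation in $\mathcal S_K$ whose $l$th derivative has uniform error $O(K^{l-s})$ for $0\le l\le s$ [Schumaker (2007), Chapter 6]. Let $P_K$ be the resulting approximation to $P$, and set $F^*(t,x)=P_K(t,x^T\beta_0)$. The functions $-P(a,\cdot)$ and $P(b,\cdot)$ are positive on $I$, so $F^*$ satisfies (1.3) when $K$ and $\kappa$ are large enough. Moreover,

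$$|\mu_i(F^*)-m_i|\le|F^*(m_i,x_i)|\le CK^{-s}.$$

Now apply Theorem 2, noting that the first bound is trivial if $N>n$. For the second bound, use $P=\pm\{g^{-1}(t)-u\}$. □

Thus the exponent of $n$ is that of a one-dimensional smoother. For a monotone link no enlargement of (1.1) is needed, and the error is the sum of the usual rates for a known direction and for a known link.

A convex constraint allows $p$ to be much larger than $n$. Let $H^l$ be the Sobolev space of order $l$ on $M$.

**COROLLARY 2.** *Suppose that* (i)–(iii) *hold with $s\ge3$, that $|x_{ij}|\le1$, and that $\sum_j|\beta_{0j}|\le B$. Use* (2.1) *with $\kappa\ge\kappa_0$ and $K\ge\max(K_0,n^{1/12})$. Add to* (1.3) *the constraint $\sum_\alpha\|c_\alpha\|_{H^3}\le\Lambda$, where $\Lambda\ge C_0(1+B)^d$ and $C_0$ is a sufficiently large constant. Then*

$$E\sup_{\widehat F}\|\mu(\widehat F)-m\|^2\le C\Lambda\{n^{-1}\log(2p)\}^{1/2},$$

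*where the supremum is over all solutions.*

We turn to the direction. Some condition on the design is now necessary, since $\beta_0$ need not otherwise be identified.

(iv) The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and (i) and (iii) hold conditionally on the predictors. Also $p\ge2$ and, for constants $R,J\ge2$, we have $|X|\le R$ and $X$ has a density $f$ with $\int|f(x+z)-f(x)|\,dx\le J|z|$ for all $z$. Finally, $\iota^2=Eg'(U)^2>0$, where $U=X^T\beta_0$.

The density may have jumps and gaps. Let $\widehat F$ be a solution with $\mathcal L$ as in (2.1) and the tuning of Corollary 1. Let $\widetilde m(x)$ minimize $|\widehat F(t,x)|$ over $t\in M$, and estimate the gradient of the regression function by

$$\Gamma(x)=-\frac{\nabla_x\widehat F(t,x)}{\max\{\widehat F'(t,x),1\}}\bigg|_{t=\widetilde m(x)}.$$

Let $\widetilde\beta$ be a leading unit eigenvector of $\sum_i\Gamma(X_i)\Gamma(X_i)^T$.

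To refine $\widetilde\beta$, split the sample into three parts of size $\lfloor n/\log n\rfloor$ and a fourth containing the rest. Compute $\widetilde m,\Gamma$ and $\widetilde\beta$ from the first part. Starting at $\beta=\widetilde\beta$, make the following step on each of the other parts in turn.

If the part has size $n'$, group its observations into cells of width $n'^{-3/4}$ according to $X^T\beta$. With weights $1/V\{\widetilde m(X)\}$, regress $Y$ on the cell indicators and on

$$Z=\{\widetilde\beta^T\Gamma(X)\}(X-\beta\beta^TX).$$

If $\widehat\Delta\perp\beta$ is the coefficient of $Z$, replace $\beta$ by $(\beta+\widehat\Delta)/|\beta+\widehat\Delta|$. This is a version of the centered scoring step of Weisberg and Welsh, with a regressogram as the smoother. Call the final value $\widehat\beta$. The signs of $\widetilde\beta$ and $\widehat\beta$, which are not identified, are taken to agree with that of $\beta_0$.

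**THEOREM 3.** *Suppose that* (ii) *and* (iv) *hold.*

(a) *With probability at least $1-C/n$, the estimator $\widetilde\beta$ computed from any solution based on $n$ observations satisfies*

$$|\widetilde\beta-\beta_0|\le\iota^{-1}(pJR)^C\,n^{-1/8}.$$

(b) *If $p$ and the law of $(X,Y)$ are fixed and* (1.1) *holds, then*

$$n^{1/2}(\widehat\beta-\beta_0)\xrightarrow{d}N(0,\sigma^2\mathcal I^+),\qquad \mathcal I=E\Big[\frac{g'(U)^2}{V\{g(U)\}}\operatorname{Cov}(X\mid U)\Big],$$

*where $\mathcal I^+$ is the Moore–Penrose inverse.*

For a given link, part (a) requires a sample size which is only polynomial in $p,J,R$ and $\iota^{-1}$. The covariance in part (b) is the semiparametric bound for exponential family responses [Carroll, Fan, Gijbels and Wand (1997)].

## 3. Implementation and example

**3.1. Implementation.** The algorithm is as follows.

(a) Choose $d,K$ and $\kappa$. Start from any element of $\Theta$, such as the constant fit $F(t,x)=t-(a+b)/2$.

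(b) Compute the fitted values by solving $n$ monotone equations in one variable.

(c) Minimize (1.5), and move a fraction $\gamma$ of the way to the minimizer.

(d) Repeat (b) and (c) for $\lceil(c\gamma)^{-1}\log n\rceil$ steps.

Step (c) is a convex problem in $D$ variables. Its constraints are univariate piecewise polynomial inequalities, which can be checked by root finding. The proof of Theorem 2 uses only the value of (1.5), so an optimization error of $1/n$ is harmless. For a given link, the work is therefore polynomial in $n$ and $p$.

**3.2. Example.** In case E of Weisberg and Welsh (1994), the predictors are independent and identically distributed exponentials. The errors are normal, and the mean is a constant plus a multiple of $(X_1-X_2)^2$. (In this subsection subscripts denote coordinates.) They found that their iterated estimates were worse than a random direction.

After optimizing over all links, the population quasi-likelihood is an increasing affine function of

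$$\Pi(\beta)=\operatorname{Var}\{E(Y\mid X^T\beta)\}.$$

**PROPOSITION 1.** *In this example, the population least squares slope is a nonzero multiple of $\beta_*=(1,1,0,\dots,0)^T$, which is orthogonal to $\beta_0$. The function $\Pi$ has a local maximum at $\beta_*$, and $\Pi(\beta_*)=\frac7{15}\Pi(\beta_0)$.*

**PROOF.** We may take the exponentials to have mean 1 and the regression function to be $m=(X_1-X_2)^2$. Then $Em=2$ and $\operatorname{Var}m=20$. Also $\operatorname{Cov}(m,X_j)$ is 2 for $j\le2$ and 0 otherwise, which gives the first assertion.

For $|\theta|<1$, write

$$X_1=(1-\theta)S(1+T)/2,\qquad X_2=(1+\theta)S(1-T)/2.$$

Then $(1+\theta)X_1+(1-\theta)X_2=(1-\theta^2)S$ and $m=S^2(T-\theta)^2$. The pair $(S,T)$ has density $\frac12(1-\theta^2)Se^{-S+\theta ST}$ on $(0,\infty)\times(-1,1)$. If a bar denotes the uniform average over $T$,

$$E\{E(m\mid S)^2\}=(1-\theta^2)\int_0^\infty S^5e^{-S}\,\frac{\big\{\overline{(T-\theta)^2e^{\theta ST}}\big\}^2}{\overline{e^{\theta ST}}}\,dS.$$

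To second order in $\theta$, the fraction is $\frac19\{1+\theta^2(\frac{13}{30}S^2-4S+6)\}$. For small $\theta$, the factor $e^{-S}$ justifies expansion under the integral. Hence

$$\Pi(1+\theta,1-\theta,0,\dots,0)=\tfrac{28}3-\tfrac{32}3\theta^2+o(\theta^2).$$

Nonzero coefficients on $X_3,\dots,X_p$ add independent noise to the index. By Jensen's inequality, they cannot increase $\Pi$. □

Thus the canonical fit starts the alternation at a false maximum. The link has degree 2, and so does every link covered by Theorem 1(b). Restricting the predictors to a bounded box preserves (1.1), and Corollary 1 and Theorem 3 then apply to all of these links.

## 4. Discussion

Corollary 1 places no restriction on the design beyond a bounded index. The predictors may therefore be dummy variables, interactions or basis functions. In particular, the result covers factorial experiments and contingency tables, which are excluded by theories that require a density.

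The price of a nonmonotone link is the factor $N$. Some dependence of the power of $p$ on the link is to be expected, since Damian et al. (2024) prove statistical query lower bounds with arbitrarily large exponents even for normal predictors. We do not claim that $p^d$ is the best power, and our proof of Theorem 1(c) gives no explicit bound on $d$. The rate in Corollary 1 is governed by the smoothness of $P$, which near a turning point can be about half that of $g$.

There are other limitations. Links with flat stretches are covered only through the approximation term in Theorem 2. We have treated $d$ and $\kappa$ as given, although overestimates remain valid. We prove that the fitted values enter and remain in a small neighborhood of the truth, not that the sequence $F_k$ has a limit. Finally, the covariance in Theorem 3 need not equal that for a known link. The two agree under the linearity condition on $E(X\mid U)$; see Shao, Cook and Weisberg (2010).

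## APPENDIX

Constants $c$ and $C$ may change from line to line.

### Proof of Theorem 1

We use two classical facts.

First, a $C^{2s+1}$ function of $v$ near 0 can be written as $e_0(v^2)+ve_1(v^2)$ with $e_0,e_1\in C^s$ [Whitney (1943)].

Second, suppose that $g\in C^\infty$ and that $g-g(u_0)$ has a zero of finite order $k$ at $u_0$. By the Malgrange–Mather division theorem, every $C^\infty$ function $e$ can be written near $(g(u_0),u_0)$ as

$$e(u)=q(t,u)\{g(u)-t\}+\sum_{j<k}c_j(t)u^j,$$

with $q$ and the $c_j$ infinitely differentiable [Golubitsky and Guillemin (1973), Chapter IV, Section 2].

**LEMMA 1.** *Let $g$ be as in Theorem* 1(c)*, with $r=2s+3$ in the first case and $r=\infty$ in the second. There is an integer $k_0$ such that every $e\in C^r(I)$ can be written*

$$e(u)=\sum_{j<k_0}c_j\{g(u)\}u^j,\qquad c_j\in C^s(M).\tag{A.1}$$

*The $c_j$ can be taken arbitrarily small in $C^s(M)$ if $e$ is sufficiently small in $C^r(I)$.*

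**PROOF.** Fix $u_0\in I$, put $t_0=g(u_0)$, and let $k$ be the order of the zero of $g-t_0$ at $u_0$. We claim that $e(u)=A\{g(u),u\}$ near $u_0$, where $A(t,\cdot)$ is a polynomial of degree less than $k$ with $C^s$ coefficients.

For $k=1$ this follows from the inverse function theorem, and for $r=\infty$ from the division theorem. In the remaining case $k=2$, and $g-t_0=\pm v^2$ for a $C^{2s+1}$ local coordinate $v$. Whitney's theorem gives

$$e=e_0(v^2)+ve_1(v^2),\qquad u=z_0(v^2)+vz_1(v^2),\qquad z_1(0)\ne0.\tag{A.2}$$

Substituting $v=\{u-z_0(v^2)\}/z_1(v^2)$ in the odd term of the first equation proves the claim.

Apply the claim to $(u-u_0)^k$, and put $W(t,u)=(u-u_0)^k-A(t,u)$. This monic polynomial vanishes on the graph of $g$ near $u_0$. For this choice of $A$,

$$A(t_0,u)=A\{g(u),u\}+O(|u-u_0|^k)=O(|u-u_0|^k).$$

Since $A(t_0,\cdot)$ has degree less than $k$, it is zero. Thus $W(t_0,u)=(u-u_0)^k$.

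Now fix $t_0\in M$. Let $u_1,\dots,u_l$ be the solutions of $g(u)=t_0$ in $I$, with orders $k_i$, monic polynomials $W_i$, and local representations $A_i$ of $e$. By Rolle's theorem, $\sum k_i\le k_0$, where $k_0-1$ is the number of zeros of $g'$ in $I$, counted with multiplicity. This number is finite.

Consider the linear map which sends a polynomial of degree less than $\sum k_i$ to its remainders modulo the $W_i(t,\cdot)$. It is $C^s$ in $t$, and it is invertible at $t_0$ by Hermite interpolation. For $t$ near $t_0$ there is therefore a polynomial $A(t,\cdot)$, with $C^s$ coefficients, whose remainders are the $A_i(t,\cdot)$. By compactness, any $u\in I$ with $g(u)$ near $t_0$ lies near some $u_i$, and then $A\{g(u),u\}=e(u)$. If there are no solutions, take $A=0$. A partition of unity in $t$ gives (A.1).

Finally, the map from $e$ to its coefficients, taken modulo the closed subspace of coefficients representing zero, is linear and has a closed graph. It is therefore continuous. □

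To prove (c), use the density of the polynomials in $C^r(I)$. By Lemma 1, we can choose a polynomial $q$ so that $e=g-q$ has a representation (A.1) with $|\sum_jc_j'(t)u^j|\le\frac12$ on $M\times I$. Then

$$P(t,u)=t-q(u)-\sum_{j<k_0}c_j(t)u^j$$

is an implicit link.

For (a), extend $g^{-1}$ to a $C^s$ function on $M$ with nonvanishing derivative, and take $P=\pm\{g^{-1}(t)-u\}$.

For (b), we may assume that the critical point is a minimum, with value $t_*$. Extend $g$ to the real line so that it has no other critical point and tends to infinity in both directions. For $t>t_*$, let $u_-(t)<u_+(t)$ be its two inverse branches, and put

$$z=(u_++u_-)/2,\qquad \Delta=(u_+-u_-)^2/4.$$

By (A.2), these functions are $C^s$ up to $t_*$, with $\Delta(t_*)=0<\Delta'(t_*)$. Extend them in $C^s$ to $t<t_*$, keeping $\Delta<0$ there. For a smooth function $\lambda$, define

$$P(t,u)=\exp\Big(-\int_a^t\lambda\Big)\big[\Delta(t)-\{u-z(t)\}^2\big].$$

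This vanishes on the graph of $g$. With $v=u-z(t)$, its derivative in $t$ has the sign of

$$\Delta'+2z'v+\lambda(v^2-\Delta).\tag{A.3}$$

At each $t\le t_*$, a large $\lambda$ makes (A.3) positive for all $v$. At $t>t_*$, the choice $\lambda=\Delta'/(2\Delta)$ does so, because $u_+'u_-'<0$ implies $z'^2<\Delta'^2/(4\Delta)$. Positivity for $u\in I$ persists at nearby $t$, and (A.3) is affine in $\lambda$. A partition of unity therefore gives a suitable smooth $\lambda$.

For the converse, let $u_0$ be a flat point and $t_0=g(u_0)$. The bound $|P(t_0,u)|\le C|g(u)-t_0|$ shows that the polynomial $P(t_0,\cdot)$ vanishes to infinite order at $u_0$. It is therefore zero, and uniqueness of the root in $t$ gives $g\equiv t_0$ on $I$. □

### Proof of Theorem 2

After restriction to the design points, $\Theta$ is compact, so all the minima we use exist. Let $F^*$ minimize $\|\mu(F)-m\|$, and put $\mu^*=\mu(F^*)$, $\varepsilon_i=Y_i-m_i$ and $\rho^2=(D+y)/n$. Define

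$$f_i(F,G)=\frac{\dot\mu_i(F,G)}{V\{\mu_i(F)\}},\qquad S(F,G)=n^{-1}\sum_i\varepsilon_if_i(F,G).$$

For $H\in\mathcal L$, let $H[\mu]$ be the vector with entries $H(\mu_i,x_i)$.

We first record a Lipschitz bound. Let $F_1,F_2,G_1,G_2\in\Theta$ and $\mu=\mu(F_2)$. Since $F_1'\ge1$, we have $|\mu_i(F_1)-\mu_i|\le|(F_1-F_2)[\mu]_i|$. By (1.3) and (ii), the function $t\mapsto G_1(t,x_i)/\{F_1'(t,x_i)V(t)\}$ has Lipschitz constant at most $C$. Changing in turn the argument, the numerator and the denominator gives

$$\begin{aligned}|f_i(F_1,G_1)-f_i(F_2,G_2)|\le C\big\{&|(F_1-F_2)[\mu]_i|+|(G_1-G_2)[\mu]_i|\\&+|G_2[\mu]_i|\,|(F_1'-F_2')[\mu]_i|\big\}.\end{aligned}\tag{A.4}$$

**LEMMA 2.** *With probability at least $1-e^{-y}$, for every $\eta>0$ and all $F,G\in\Theta$,*

$$|S(F,G)|\le\eta\{\|\mu(F)-\mu^*\|^2+\|\mu(G)-\mu^*\|^2\}+C_\eta\rho^2.$$

**PROOF.** For $\delta>0$, let $\Theta_\delta=\{F\in\Theta:\|\mu(F)-\mu^*\|\le\delta\}$, and give $\mathcal L$ the seminorm

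$$\nu(H)=\delta^{-1}\|H[\mu^*]\|+\max_{i,t}|H(t,x_i)|+\max_{i,t}|H'(t,x_i)|.$$

For $F,G\in\Theta_\delta$ and $H\in\mathcal L$,

$$\nu(F)\le C,\qquad \|H[\mu(F)]\|\le\delta\nu(H),\qquad \|G[\mu(F)]\|\le2\kappa\delta.$$

Put $h=\nu(F_1-F_2)+\nu(G_1-G_2)$. On $\Theta_\delta^2$, the vector of differences in (A.4) thus has norm at most $C\delta h$ and entries at most $Ch$. By Bernstein's inequality, the corresponding increment of $S$ exceeds

$$Ch\{\delta(v/n)^{1/2}+v/n\}$$

with probability at most $2e^{-v}$.

The set $\Theta_\delta^2$ lies in a ball of radius $C$ in a seminormed space of dimension $2D$. It therefore has $2^{-l}$-nets of size at most $\exp\{C(l+1)D\}$. Chain through these nets, starting from $S(F^*,F^*)=0$ and taking $v=y+C(l+1)D$ at level $l$. With probability at least $1-e^{-y}$, this gives

$$\sup_{\Theta_\delta^2}|S|\le C(\delta\rho+\rho^2).$$

Apply this bound with $\delta=2^j\rho$ and with $y+j+1$ in place of $y$, for $j=0,1,\dots$. The exceptional probabilities sum to less than $e^{-y}$, and the $j$th bound is at most

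$$C\rho^2\{2^j(j+2)^{1/2}+j+2\}\le\eta4^{j-1}\rho^2+C_\eta\rho^2.$$

For given $F$ and $G$, use the smallest $j$ for which both lie in $\Theta_{2^j\rho}$. □

The rest of the proof is deterministic. Given $F\in\Theta$, write $\mu=\mu(F)$ and $e=\mu^*-\mu$, and let

$$\langle v,z\rangle=n^{-1}\sum_iv_iz_i/V(\mu_i).$$

The associated norm is equivalent to $\|\cdot\|$, uniformly in $F$. By (1.6), $\|\mu(G)-\mu^*\|\le\|e\|+\kappa\|\dot\mu(F,G)\|$. Lemma 2, and the Cauchy–Schwarz inequality applied to $m-\mu^*$, now give

$$|\langle Y-\mu^*,\dot\mu(F,G)\rangle|\le\eta\{\|e\|^2+\|\dot\mu(F,G)\|^2\}+C_\eta\epsilon^2\tag{A.5}$$

for every $\eta>0$. Put $z^*=\dot\mu(F,F^*)$, so that $z_i^*=w_ie_i$ with $\kappa^{-1}\le w_i\le\kappa$.

If $F$ is stationary, then for small $\eta$,

$$0\ge\langle e,z^*\rangle+\langle Y-\mu^*,z^*\rangle\ge c\|e\|^2-C\epsilon^2.$$

This proves (a).

For (b), let $G$ minimize (1.5), and put $z=\dot\mu(F,G)$. The competitor $F+\kappa^{-1}(F^*-F)$ belongs to $\Theta$ and has derivative vector $z^*/\kappa$. Therefore

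$$2\langle Y-\mu,z\rangle-\langle z,z\rangle\ge2\kappa^{-1}\langle Y-\mu,z^*\rangle-\kappa^{-2}\langle z^*,z^*\rangle.$$

Write $Y-\mu=e+(Y-\mu^*)$ and note that $2w_i/\kappa-(w_i/\kappa)^2\ge\kappa^{-2}$. Applying (A.5) to $z$ and to $z^*$, with small $\eta$, gives

$$\langle e,z\rangle\ge c(\|e\|^2+\|z\|^2)-C\epsilon^2.\tag{A.6}$$

Let $F_+=(1-\gamma)F+\gamma G$ and $\mu^+=\mu(F_+)$. Since $F_+(\mu_i,x_i)=\gamma G(\mu_i,x_i)$,

$$\mu_i^+-\mu_i=\gamma z_i\,F'(\mu_i,x_i)/F_+'(\xi_i,x_i)$$

for some $\xi_i$ between $\mu_i$ and $\mu_i^+$. The $z_i$ are bounded, so $|\xi_i-\mu_i|\le C\gamma$. By (1.3), it follows that $|\mu_i^+-\mu_i-\gamma z_i|\le C\gamma^2|z_i|$.

Finally, define

$$\Phi(\mu)=n^{-1}\sum_i\int_{\mu_i^*}^{\mu_i}\frac{t-\mu_i^*}{V(t)}\,dt.$$

This lies between two constant multiples of $\|e\|^2$, and its integrands are uniformly Lipschitz. By (A.6), for $\gamma\le\gamma_0$,

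$$\begin{aligned}\Phi(\mu^+)&\le\Phi(\mu)-\gamma\langle e,z\rangle+C\gamma^2(\|e\|^2+\|z\|^2)\\&\le(1-c\gamma)\Phi(\mu)+C\gamma\epsilon^2.\end{aligned}$$

Since $\Phi\le C$ at the start, iteration proves (b). □

### Proof of Corollary 2

The function $F^*$ constructed for Corollary 1 satisfies $\sum_\alpha\|c_\alpha\|_{H^3}\le C\sum_{j\le d}B^j$, so it remains feasible. Its squared error is $O(K^{-6})=O(n^{-1/2})$.

Let $\bar S$ be the supremum of $|S|$ over the new feasible set, which is still convex. Then (A.5) holds with $\epsilon^2=\bar S+Cn^{-1/2}$, and the deterministic argument above applies. It remains to bound $E\bar S$. We use a Gaussian form of vector contraction; compare Maurer (2016).

By (A.4) and the embedding $H^2\subset C^1$, $f_i$ is a $C$-Lipschitz function of $(F(\cdot,x_i),G(\cdot,x_i))\in H^2\times H^2$. Also $f_i(F,F)=0$. Symmetrization with normal multipliers, followed by the Sudakov–Fernique inequality conditionally on the errors, gives

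$$E\bar S\le\frac Cn\,E\sup_F\sum_i\varepsilon_i\langle\xi_i,F(\cdot,x_i)\rangle_{H^2}\le\frac{C\Lambda}n\,E\max_\alpha\Big|\sum_i\varepsilon_ix_i^\alpha\xi_i\Big|_*.$$

Here the $\xi_i$ are independent standard normal elements of $\mathcal S_K$ with the $H^2$ inner product, and

$$|\xi|_*=\sup\{\langle\xi,c\rangle_{H^2}:c\in\mathcal S_K,\ \|c\|_{H^3}\le1\}.$$

On an interval the embedding $H^3\subset H^2$ is Hilbert–Schmidt, so $E|\xi_1|_*\le C$ uniformly in $K$. The function $|\cdot|_*$ is 1-Lipschitz, and $|x_i^\alpha|\le1$. By Gaussian concentration, the conditional expectation of the maximum is at most $C(\sum_i\varepsilon_i^2)^{1/2}(\log2N)^{1/2}$. Hence $E\bar S\le C\Lambda\{n^{-1}\log(2p)\}^{1/2}$. □

### Proof of Theorem 3

Let $L$ denote quantities bounded by $(pJR)^C$, let $\|\cdot\|_f$ be the norm of $L^2(f)$, and put $\delta^2=n^{-1}D\log n$. Since $s\ge2$, we have $\delta\le Ln^{-2/5}(\log n)^{1/2}$. We may assume that $\delta$ is smaller than any required $L^{-1}$, since (a) is otherwise trivial. By the proof of Corollary 1, $\|\mu(\widehat F)-m\|\le C\delta$ with probability at least $1-1/n$.

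**LEMMA 3.** *Let functions $h_\theta$ be indexed by the unit ball of a normed space of dimension at most $D$, with $\sup|h_\theta|\le L$ and $\sup|h_\theta-h_{\theta'}|\le L|\theta-\theta'|$. With probability at least $1-1/n$, for all $\theta$,*

$$\|h_\theta\|_f\le2\|h_\theta\|+CL\delta,\qquad \|h_\theta\|\le2\|h_\theta\|_f+CL\delta.$$

**PROOF.** The variance of $h_\theta^2$ is at most $L^2\|h_\theta\|_f^2$. Apply Bernstein's inequality at each point of a $1/n$-net, which has at most $(3n)^D$ points. □

**LEMMA 4.** *With probability at least $1-C/n$, every solution satisfies*

$$\|\widetilde m-g(U)\|_f\le L\delta,\qquad \|\Gamma-g'(U)\beta_0\|_f+\|\Gamma-g'(U)\beta_0\|\le L\delta^{1/3},$$

*and $|\Gamma(x)|\le L$ for $|x|\le R$.*

**PROOF.** We first bound $\widehat F$ away from the design points. Put $h=(2dJN)^{-1}$ and $f_0(x)=\min_{|\alpha|\le d}f(x+h\alpha)$. By (iv), $\int f_0\ge\frac12$. For a polynomial $Q$ of degree at most $d$,

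$$\int f_0(x)\sum_{|\alpha|\le d}|Q(x+h\alpha)|\,dx\le N\|Q\|_f.$$

The sum is therefore at most $2N\|Q\|_f$ at some point with $|x|\le R$. Newton's forward difference formula now bounds $Q$ and its first two derivatives on the ball of radius $R$ by $L\|Q\|_f$.

Apply Lemma 3 to the polynomials with supremum at most 1 on this ball. Since $\delta$ is small, the same bounds hold with $\|Q\|$ in place of $\|Q\|_f$. Take $Q$ to be $\widehat F(t,\cdot)$, $\widehat F'(t,\cdot)$ and $\widehat F''(t,\cdot)$, and use (1.3). It follows that $\widehat F$ has $C^2$ norm at most $L$ on $M\times\{|x|\le R\}$.

On the convex set $\mathcal X=\{|x|\le R,\ x^T\beta_0\in I\}$, which carries $f$, define

$$H(x)=\widehat F\{g(x^T\beta_0),x\},\qquad \phi(x)=\{1-\min_t\widehat F'(t,x)\}_+.$$

The link is $C^2$ by the implicit function theorem, so $H$ has $C^2$ norm at most $L$. At the design points, $\phi=0$ and $\|H\|\le C\delta$. Each of $H$, $|\nabla H|$ and $\phi$ is Lipschitz in $\widehat F$ for the $C^2$ norm, so Lemma 3 applies to all three. In particular, $\|H\|_f+\|\phi\|_f\le L\delta$.

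For a coordinate vector $v$ and $x,x+hv\in\mathcal X$, Taylor's theorem gives

$$|\partial_vH(x)|\le h^{-1}\{|H(x)|+|H(x+hv)|\}+Lh.$$

Square this and integrate against $\min\{f(x),f(x+hv)\}$. The remaining part of $f$ has mass at most $Jh$. For $0<h\le1$ we obtain $\|\nabla H\|_f^2\le L(\delta^2h^{-2}+h)$. Choosing $h=\delta^{2/3}$ and using Lemma 3 again gives

$$\|\nabla H\|_f+\|\nabla H\|\le L\delta^{1/3}.$$

If $\phi(x)\le\frac12$, then $|\widetilde m(x)-g(x^T\beta_0)|\le4|H(x)|$. Thus $|\widetilde m-g(U)|\le C(|H|+\phi)$ throughout $\mathcal X$. By the chain rule, $\nabla H=\nabla_x\widehat F+\widehat F'g'(U)\beta_0$, with $\widehat F$ evaluated at $t=g(U)$. Consequently

$$|\Gamma-g'(U)\beta_0|\le|\nabla H|+L|\widetilde m-g(U)|+C\phi.$$

The assertions follow. □

By Lemma 4, the matrix with rows $n^{-1/2}\Gamma(X_i)^T$ is within $L\delta^{1/3}$, in operator norm, of a rank-one matrix with right singular vector $\beta_0$. Its singular value is $\|g'(U)\|\ge\iota/2-C\delta$, by Lemma 3. The usual perturbation bound for singular vectors gives $|\widetilde\beta-\beta_0|\le L\delta^{1/3}/\iota$. Since $2/15>1/8$, this proves (a).

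For (b), put $a_n=n^{-2/15}\log n$. By the preceding argument, the first part of the sample gives

$$|\widetilde\beta-\beta_0|+\|\widetilde\beta^T\Gamma-g'(U)\|_f+\|\widetilde m-g(U)\|_f=O_p(a_n).$$

Consider a step on a fresh part of size $n'$, starting from $\beta$ with $|\beta-\beta_0|=O_p(b_n)$, where $b_n\le a_n$. Empirical norms now refer to this part. Extend $g$ to a $C^2$ function on the real line, and put $\Delta_0=\beta_0-\beta\beta^T\beta_0$. Since $1-\beta^T\beta_0=O_p(b_n^2)$, Taylor's theorem gives

$$Y_i=\alpha_i+Z_i^T\Delta_0+r_i+\varepsilon_i,\qquad \|r\|=O_p(n'^{-3/4}+a_nb_n),\tag{A.7}$$

where $\alpha_i$ is constant within cells.

Let $\omega_i=1/V\{\widetilde m(X_i)\}$, let $\bar Z_i$ be $Z_i$ minus its weighted cell mean, and put $\zeta=g'(U)\{X-E(X\mid U)\}$. We show that

$$\|\bar Z-\zeta\|=o_p(1).\tag{A.8}$$

Weighted centering is a bounded operator, because the weights are bounded above and below. Up to $o_p(1)$ in norm, $Z-\zeta$ is a fixed bounded function of $U$. Approximating this function in $L^2$ by a Lipschitz function shows that centering removes it, up to $o_p(1)$.

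It remains to show that the weighted cell means of $\zeta$ are negligible. Since $\|\omega-1/V\{g(U)\}\|=o_p(1)$, it is enough to consider the ordinary cell means of $\chi=\zeta/V\{g(U)\}$. There are $O(n'^{3/4})$ cells. Given the earlier parts of the sample, the expected squared norm of these means is therefore at most

$$E|E(\chi\mid X^T\beta)|^2+O(n'^{-1/4}).$$

Let $O_\beta$ be a rotation which takes $\beta_0$ to $\beta$ and tends to the identity as $\beta\to\beta_0$. Because $E(\chi\mid U)=0$,

$$E|E(\chi\mid X^T\beta)|\le\int|(\chi f)(O_\beta x)-(\chi f)(x)|\,dx.$$

The right side tends to zero by continuity of rotations in $L^1$. As $\chi$ is bounded, (A.8) follows.

Since $X$ has a density and $\iota>0$, the null space of $\mathcal I$ is spanned by $\beta_0$. By (A.8), the matrix $\widehat{\mathcal I}=n'^{-1}\sum_i\omega_i\bar Z_i\bar Z_i^T$ converges in probability to $\mathcal I$. It annihilates $\beta$, so its Moore–Penrose inverse also converges. Equation (A.7) gives

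$$\widehat\Delta-\Delta_0=\widehat{\mathcal I}^+\,n'^{-1}\sum_i\omega_i\bar Z_i\varepsilon_i+O_p(n'^{-3/4}+a_nb_n).$$

The coefficients $\omega_i\bar Z_i$ are bounded with probability tending to 1. Lyapunov's theorem, applied conditionally on the predictors and the earlier parts, shows that $n'^{1/2}$ times the first term converges in law to $N(0,\sigma^2\mathcal I^+)$. The new unit vector differs from $\beta_0+\widehat\Delta-\Delta_0$ by $O_p(b_n^2+1/n')$.

The first step therefore reduces the error from $O_p(a_n)$ to $O_p(a_n^2)$, and the second reduces it to $O_p(a_n^3)$. In the third, $n'/n\to1$ and the remainder is $O_p(n^{-3/4}+a_n^4)=o_p(n^{-1/2})$. This proves (b). □
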